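# Bounded Level Sets and a Subset-Sum Criterion for Weighted Linear Complementarity Problems with Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for Levenberg-Marquardt type methods on the weighted linear complementarity problem (WLCP) dispense with monotonicity, but they assume that the iterates accumulate and that a solution exists. We study both hypotheses for positive weights. First, we characterize when the merit function built from the cubic weighted complementarity function has bounded level sets on the affine set defined by the linear equations. This is the case for every $P_*(\kappa)$ problem, and for every weighted centering problem with a symmetric, possibly indefinite, Hessian whose weights have distinct subset sums. Second, we determine when a weighted centering problem with a positive feasible point is bounded below. Its quadratic part must be bounded below, and along every feasible half-line on which that part is constant, the growing variables must carry no more weight than the vanishing ones. With strict inequalities, these conditions characterize compact level sets and yield a solution of the WLCP. Consequently, the Frank-Wolfe attainment theorem extends to a given weighted logarithmic barrier exactly when the weights have distinct subset sums.

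**Keywords:** Weighted linear complementarity problems; Levenberg-Marquardt method; Level sets; Weighted centering; Frank-Wolfe theorem

## 1 Introduction

Potra's weighted linear complementarity problem [10] asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$ with

$$x\ge0,\quad s\ge0,\quad Px+Qs+Ry=a,\quad xs=w, \tag{1.1}$$

where $a\in\mathbb R^{n+m}$ and $xs$ denotes the componentwise product. Throughout, $w>0$, the matrix $[P,Q,R]$ has full row rank, and $R$ has full column rank. We call the WLCP *symmetric* if its linear equations are

$$Ax=b,\qquad s=Mx+f-A^Ty, \tag{1.2}$$

where $M=M^T$ is arbitrary and $A\in\mathbb R^{m\times n}$ has full row rank ($m=0$ is allowed). Its solutions are then the stationary points of the weighted centering objective

$$\Theta_w(x):=q(x)-\sum_{i=1}^n w_i\log x_i,\qquad q(x):=\tfrac12x^TMx+f^Tx, \tag{1.3}$$

on $X:=\{x>0: Ax=b\}$. We write $w(I):=\sum_{i\in I}w_i$ and say that $w$ has *distinct subset sums* if $w(I)\ne w(J)$ whenever $I\neq J$. Almost every $w$ has this property.

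Tang and Zhou [14] applied a Levenberg-Marquardt type method to a reformulation of (1.1) by a cubic complementarity function. Building on Fan [5], the paper [16] added a second step and obtained the cubically convergent method TS-LMM, which it tested on (1.2) with $M$ positive semidefinite. Its analysis needs no monotonicity. However, its global theorem concerns accumulation points that need not exist, and its local theorem presupposes a solution. We ask what decides these two hypotheses, in particular when the test matrix $M$ is allowed to be indefinite.

The standard answers do not involve the weights. For the unweighted problem, boundedness of the level sets of the usual merit functions is tied to the $R_0$ property [15]. Solutions of (1.1) are known to exist for strictly feasible monotone or sufficient problems [10, 11], for $R_0$ problems of nonzero degree [3], and for copositive problems with an interiority condition on the constant vector [7].

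Inequalities between sums of weights do occur in the scaling of entrywise nonnegative matrices [2]. The corresponding objective is convex in $\log x$, a property that is lost in general for signed data or linear constraints. Marshall and Olkin [9] treated signed matrices under strict copositivity. In another setting, critical points of weighted sums of logarithms can escape to infinity only when the weights lie on certain hyperplanes [12].

Our first result, Theorem 3.1, is an exact criterion for the cubic merit function to have bounded level sets when the linear equations are kept satisfied. It covers large classes of problems without the $R_0$ property, and for these it gives bounded TS-LMM iterates from every starting point.

Our main result, Theorem 4.1, concerns symmetric problems with $X\ne\emptyset$. It gives necessary and sufficient conditions for $\Theta_w$ to be bounded below and for $\Theta_w$ to have compact level sets. Both consist of boundedness of $q$ from below and finitely many inequalities between subset sums of $w$. To our knowledge, this is the first such criterion for arbitrary symmetric $M$. It is a counterpart for weighted centering of the theorems of Frank and Wolfe [6] and Eaves [4].

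Sect. 2 estimates the complementarity function. Sect. 3 treats level sets and the algorithm. Sect. 4 proves the subset-sum criterion and bounds the size of solutions. Examples follow in Sect. 5, and Sect. 6 concludes.

## 2 The weighted complementarity function

For $c\ge0$ and $\tau\in[0,4)$, the function used in [14, 16] is

$$\phi_\tau^c(a,b):=(a+b)^3-h^3,\qquad h:=\sqrt{a^2+b^2+(\tau-2)ab+(4-\tau)c}.$$

It vanishes exactly when $a,b\ge0$ and $ab=c$. It is jointly continuous in $(a,b,c)$, smooth in $(a,b)$ when $c>0$, and satisfies

$$\phi_\tau^c(ta,tb)=t^3\phi_\tau^{c/t^2}(a,b),\qquad t>0. \tag{2.1}$$

**Lemma 2.1** *Let $\gamma:=4-\tau$.*

*(a) For all $a,b$, we have $|\phi_\tau^c(a,b)|\ge\frac12\gamma^{3/2}(|a|+|b|)\,|ab-c|$.*

*(b) If $a+b\ge0$, then $|\phi_\tau^c(a,b)|\le\gamma(a+b+h)\,|ab-c|$.*

*Proof* Put $\sigma:=a+b$ and $t:=\sigma+h$. Then

$$\phi_\tau^c=(\sigma-h)(\sigma^2+\sigma h+h^2),\qquad(\sigma-h)t=\gamma(ab-c).$$

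For $\beta\in\{\sigma,h\}$ we have $\sigma^2+\sigma h+h^2=t^2-\beta t+\beta^2\ge|\beta t|$. Hence $|\phi_\tau^c|\ge\gamma\max\{|\sigma|,h\}\,|ab-c|$. Since

$$h^2=\tfrac\tau4(a+b)^2+\tfrac\gamma4(a-b)^2+\gamma c,$$

we get

$$\max\{|\sigma|,h\}\ge\tfrac{\sqrt\gamma}2\max\{|a+b|,|a-b|\}=\tfrac{\sqrt\gamma}2(|a|+|b|).$$

This proves (a). If $\sigma\ge0$, then $\sigma^2+\sigma h+h^2\le t^2$, which gives (b). □

Define

$$\mathcal L:=\{p=(x,s): Px+Qs+Ry=a\text{ for some }y\},\qquad \Phi(p):=\big(\phi_\tau^{w_i}(x_i,s_i)\big)_{i=1}^n.$$

The affine set $\mathcal L$ has dimension $n$, and $p\in\mathcal L$ determines $y$. Let $\mathcal L_0$ be its direction space. The solution set is $Z:=\{p\in\mathcal L:\Phi(p)=0\}$. Where the linear equations hold, the merit function of [16] equals $\frac12\|\Phi\|^2$.

For a symmetric WLCP,

$$u^Tv'=u^TMu'=v^Tu'\qquad\text{for all }(u,v),(u',v')\in\mathcal L_0. \tag{2.2}$$

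## 3 Bounded level sets and global convergence

**Definition 3.1** An *escape* consists of $p^0=(x^0,s^0)\in\mathcal L$, $p^1=(x^1,s^1)\in\mathcal L_0$ and a nonzero $(u,v)\in\mathcal L_0$ with $u,v\ge0$ and $uv=0$, such that

$$s_i^0=0,\quad u_is_i^1=w_i\quad(i\in I),\qquad x_j^0=0,\quad v_jx_j^1=w_j\quad(j\in J).$$

Here $I$ and $J$ are the supports of $u$ and $v$.

**Theorem 3.1** *For every WLCP with $w>0$ and every $\tau\in[0,4)$, the following are equivalent.*

*(a) All level sets of $\|\Phi\|$ on $\mathcal L$ are bounded.*

*(b) There is $C>0$ such that $\|p\|\le C(1+\|\Phi(p)\|)$ for all $p\in\mathcal L$.*

*(c) There is no escape.*

*Proof* Clearly (b) implies (a).

**Part 1: (a) implies (c).** Given an escape, consider the unbounded curve $p^0+t(u,v)+p^1/t$ in $\mathcal L$ as $t\to\infty$. For $i\in I$ we have $x_i=tu_i+O(1)$ and $s_i=w_i/(tu_i)$. Hence $x_is_i-w_i=O(1/t)$, and $\Phi_i$ stays bounded by Lemma 2.1(b). The same argument applies on $J$, and all other pairs $(x_i,s_i)$ are bounded. Thus (a) fails.

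**Part 2: (c) implies (b).** Suppose (b) fails. Then there are $p^k\in\mathcal L$ with $t_k:=\|p^k\|\to\infty$ and $\|\Phi(p^k)\|/t_k\to0$. Passing to a subsequence, $p^k/t_k$ converges to a nonzero $(u,v)\in\mathcal L_0$. By (2.1), $\phi_\tau^0(u_i,v_i)=0$ for all $i$. So $u,v\ge0$ and $uv=0$.

Let $I,J$ be the supports of $u,v$. Lemma 2.1(a) gives $x_i^ks_i^k\to w_i$ for $i\in I\cup J$. Therefore

$$t_ks_i^k\to w_i/u_i\quad(i\in I),\qquad t_kx_j^k\to w_j/v_j\quad(j\in J). \tag{3.1}$$

Let $\pi$ be the projection onto the coordinates $(s_I,x_J)$. Since $\pi p^k\to0$, the closed affine set $\pi\mathcal L$ contains $0$, which provides $p^0$. It follows that $\pi\mathcal L=\pi\mathcal L_0$. This subspace contains every $t_k\pi p^k$, and hence the limit in (3.1), which provides $p^1$. So an escape exists. □

The WLCP has the $R_0$ property if $\mathcal L_0$ contains no nonzero $(u,v)\ge0$ with $uv=0$. It is $P_*(\kappa)$ if

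$$(1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i<0}u_iv_i\ge0\qquad\text{for all }(u,v)\in\mathcal L_0. \tag{3.2}$$

Monotonicity is the case $\kappa=0$.

**Corollary 3.1** *There is no escape in any of the following cases, whether or not the WLCP is solvable.*

*(a) The WLCP has the $R_0$ property.*

*(b) It is $P_*(\kappa)$ for some $\kappa\ge0$.*

*(c) It is symmetric and $w$ has distinct subset sums.*

*Proof* Case (a) is immediate. For the other two cases, suppose that an escape exists.

The componentwise products of the vector $t(u,v)-p^1\in\mathcal L_0$ are $x_i^1s_i^1-tw_i$ on $I\cup J$ and $x_i^1s_i^1$ elsewhere. They violate (3.2) for large $t$, which settles (b).

In case (c), identity (2.2) gives $w(I)=u^Ts^1=v^Tx^1=w(J)$, although $I\ne J$. □

**Remark 3.1** Both the cubic growth of $\phi_\tau^c$ and the restriction to $\mathcal L$ matter. Suppose that $R_0$ fails at $(u,v)$, with $Pu+Qv+Ry'=0$. The weighted Fischer-Burmeister function $a+b-\sqrt{a^2+b^2+2c}$ stays bounded in every component along $p+t(u,v)$. The full residual of [16], which also measures the violation of the linear equations, stays bounded along the curve with $y=ty'$ and pairs $(tu_i,w_i/(tu_i))$ on $I$, $(w_j/(tv_j),tv_j)$ on $J$, and $(0,0)$ elsewhere.

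**Corollary 3.2** *Suppose that there is no escape, that $Z\ne\emptyset$, and that $\Phi$ provides a local error bound on $\mathcal L$ at every solution. Then there is $C>0$ such that*

$$\operatorname{dist}(p,Z)\le C\|\Phi(p)\|\qquad\text{for all }p\in\mathcal L. \tag{3.3}$$

*In particular, (3.3) holds for every solvable $P_*(\kappa)$ problem. For any fixed symmetric data, it holds for almost every $w>0$ for which $Z\neq\emptyset$.*

*Proof* By Theorem 3.1, $Z$ is compact, so (3.3) holds on an open neighbourhood of $Z$. Outside this neighbourhood $\|\Phi\|$ has a positive lower bound, and Theorem 3.1(b) gives (3.3).

At a solution, $\nabla\phi_\tau^{w_i}=\frac32\gamma(x_i+s_i)(s_i,x_i)$. Hence the local error bound holds whenever the map $p\mapsto xs$ on $\mathcal L$ has a nonsingular derivative there. A vector $(u,v)$ in the kernel of this derivative satisfies $u_iv_i=-(s_i/x_i)u_i^2$ for all $i$, so it vanishes under (3.2). For the last assertion, use Sard's theorem and Corollary 3.1(c). □

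Now fix an affine bijection $\xi\mapsto p(\xi)$ from $\mathbb R^n$ onto $\mathcal L$, and put $E(\xi):=\Phi(p(\xi))$. We apply the method of [16] to $E$.

**Algorithm TS-LMM on $\mathcal L$:** Take $\mu>0$, $\delta\in[1,2]$, $\theta\in(0,1)$ and $\xi_0\in\mathbb R^n$.

**Step 1:** Stop if $E'(\xi_k)^TE(\xi_k)=0$.

**Step 2:** With $H_k:=[E'(\xi_k)^TE'(\xi_k)+\mu\|E(\xi_k)\|^\delta\,\mathrm{Id}]^{-1}E'(\xi_k)^T$, compute

$$\bar\xi_k:=\xi_k-H_kE(\xi_k),\qquad\hat\xi_k:=\bar\xi_k-H_kE(\bar\xi_k).$$

**Step 3:** If $\|E(\hat\xi_k)\|\le\theta\|E(\xi_k)\|$, set $\xi_{k+1}:=\hat\xi_k$. Otherwise obtain $\xi_{k+1}$ by the Armijo search of [16] along $\bar\xi_k-\xi_k$. Increase $k$ and return to Step 1.

**Theorem 3.2** *Suppose that there is no escape and that the algorithm does not stop. Then, from any starting point, $\{\xi_k\}$ is bounded and its accumulation points are stationary for $\|E\|^2$. If $E'$ is nonsingular at an accumulation point $\xi^*$, then $p(\xi^*)\in Z$ and the whole sequence converges to $\xi^*$ cubically.*

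*Proof* The values $\|E(\xi_k)\|$ decrease, so Theorem 3.1 gives boundedness. Stationarity of accumulation points is [16, Theorem 3.1], whose proof uses only continuous differentiability of the residual.

If $E'(\xi^*)$ is nonsingular, stationarity gives $E(\xi^*)=0$. When $e_k:=\|\xi_k-\xi^*\|$ is small, $H_k=E'(\xi^*)^{-1}+O(e_k)$. Hence $\|\bar\xi_k-\xi^*\|=O(e_k^2)$ and $\|\hat\xi_k-\xi^*\|=O(e_k^3)$. The test in Step 3 is therefore passed, and $e_{k+1}=O(e_k^3)$. □

## 4 A subset-sum criterion

In this section the WLCP is symmetric and $X\ne\emptyset$. Let $\bar X:=\{x\ge0:Ax=b\}$.

**Definition 4.1** A pair $(I,J)$ of index sets is *flat* if $\bar X$ contains a half-line $\{x^0+tu:t\ge0\}$, $u\ne0$, on which $q$ is constant and for which

$$I=\{i:u_i>0\},\qquad J=\{j:x_j^0=u_j=0\}.$$

Thus the variables in $I$ grow along the half-line and those in $J$ vanish on it. Flat pairs do not depend on $w$.

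Let $D$ and $d$ be the largest and smallest absolute values of the nonzero minors of $[P,Q,R,a]$, counting the empty minor $1$. Put

$$K:=(2n+1)D/d,\qquad\Omega:=\max_i\max\{w_i,\,2/w_i\}.$$

Both numbers exceed $1$. We begin with two estimates of Hoffman type [8].

**Lemma 4.1** *Let $p\in\mathcal L$, and let $S$ be a set of coordinates of $p$.*

*(a) There is $p'\in\mathcal L_0$ with $p'_S=0$ and $\|p'-p\|_\infty\le K\max\{1,\|p_S\|_\infty\}$.*

*(b) If $\|p_S\|_\infty<1/K$, there is $p^0\in\mathcal L$ with $p^0_S=0$ and $\|p^0-p\|_\infty\le K\|p_S\|_\infty$.*

*Proof* Write the linear equations as $B_Sp_S+B_Nz_N=a$, where $z_N$ collects $y$ and the remaining coordinates of $p$. Suppose that $g$ lies in the range of $B_N$ and is a combination of $a$ and the columns of $B_S$ with coefficients of modulus at most $\Lambda$. Cramer's rule, applied to a maximal nonsingular submatrix of $B_N$, then gives $\zeta$ with $B_N\zeta=g$ and $\|\zeta\|_\infty\le K\Lambda$.

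For (a), take $g=a-B_Sp_S$ and replace $(p_S,z_N)$ by $(0,z_N-\zeta)$.

For (b), we first show that $a$ lies in the range of $B_N$. Otherwise, a column basis of $B_N$ together with $a$ has a nonzero maximal minor. Regard this minor as a linear function $\ell$ of its last column. It vanishes on the range of $B_N$, so

$$d\le|\ell(a)|=|\ell(B_Sp_S)|\le2nD\|p_S\|_\infty<d,$$

a contradiction. We may therefore take $g=B_Sp_S$ and replace $(p_S,z_N)$ by $(0,z_N+\zeta)$. □

The next lemma is the key step. A gap among the magnitudes of the variables produces a flat pair on whose two sides the products $x_is_i$ nearly balance.

**Lemma 4.2** *Let $(x,s)\in\mathcal L$ with $x>0$, and suppose that*

$$|x_is_i|\le\Omega\ \text{ for all }i,\qquad x_is_i\ge1/\Omega\ \text{ whenever }x_i\le1. \tag{4.1}$$

*Let $T\ge1$ and $G>K\Omega^2$ be such that no number $r_i:=\max\{x_i,|s_i|\}$ lies in $(T,GT]$. Put $I:=\{i:x_i>T\}$ and $J:=\{j:|s_j|>T\}$. Then $I\cap J=\emptyset$ and*

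$$\Big|\sum_{i\in I}x_is_i-\sum_{j\in J}x_js_j\Big|\le\frac{nK\Omega}G. \tag{4.2}$$

*If $I\ne\emptyset$, then $(I,J)$ is flat.*

*Proof* If $r_i>T$, then $r_i>GT$, and the smaller of $x_i$ and $|s_i|$ is at most $\Omega/(GT)<1/K$. Hence $I\cap J=\emptyset$ and

$$|s_i|\le\frac\Omega{GT}\quad(i\in I),\qquad x_j\le\frac\Omega{GT}\quad(j\in J). \tag{4.3}$$

All coordinates other than $(x_I,s_J)$ have modulus at most $T$. Lemma 4.1(a) gives $(u,v)\in\mathcal L_0$, with $u$ supported in $I$ and $v$ supported in $J$, such that

$$|u_i-x_i|\le KT\quad(i\in I),\qquad|v_j-s_j|\le KT\quad(j\in J). \tag{4.4}$$

In particular, $u_i>GT-KT>0$ on $I$. By (4.3) and Lemma 4.1(b), there is also $(x^0,s^0)\in\mathcal L$ with

$$s_I^0=0,\qquad x_J^0=0,\qquad\|x^0-x\|_\infty\le\frac{K\Omega}{GT}<\frac1{\Omega T}. \tag{4.5}$$

By (2.2), $u^T(s-s^0)=v^T(x-x^0)$. Since $u^Ts^0=v^Tx^0=0$, this reads

$$\sum_{i\in I}u_is_i=\sum_{j\in J}v_jx_j.$$

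Together with (4.3) and (4.4), it proves (4.2).

For $i\notin J$ we have $|s_i|\le T$, so (4.1) gives $x_i\ge1/(\Omega T)$. By (4.5), $x^0$ is positive outside $J$. If $I\ne\emptyset$, then $x^0+tu$ is a half-line in $\bar X$ with growing set $I$ and vanishing set $J$. Finally, $Au=0$ implies

$$u^TMu=u^Tv=0,\qquad u^T(Mx^0+f)=u^Ts^0=0.$$

So $q$ is constant on this half-line. □

**Lemma 4.3** *Suppose that $q$ is bounded below on $\bar X$ and that $w(I)\le w(J)$ for every flat pair. Then $\Theta_w$ is bounded below on $X$. Moreover, for every $\eta>0$ there is a positive $(x,s)\in\mathcal L$ with*

$$\Theta_w(x)\le\inf_X\Theta_w+\eta,\qquad\|xs-w\|_1\le\eta,\qquad\|x\|_\infty\le G_0^{\,n+1},$$

*where $G_0:=15n^2K\Omega\max\{\Omega,1/\eta\}$.*

*Proof* Let $\varepsilon_0:=G_0^{-(n+1)}$ and $0<\varepsilon\le\varepsilon_0$.

**Part 1: a penalized problem.** Define

$$\Theta^\varepsilon(x):=\Theta_w(x)+2\sum_iw_i\log(1+\varepsilon x_i)=q(x)+\sum_iw_i\log\frac{(1+\varepsilon x_i)^2}{x_i}.$$

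Each term of the last sum is bounded below, and tends to $+\infty$ as $x_i\to0$ or $x_i\to\infty$. Hence $\Theta^\varepsilon$ attains its minimum $V(\varepsilon)$ over $X$ at some point $x=x(\varepsilon)$. The optimality condition provides $s$ with $(x,s)\in\mathcal L$ and

$$g_i:=w_i-x_is_i=\frac{2w_i\varepsilon x_i}{1+\varepsilon x_i}\in(0,2w_i). \tag{4.6}$$

Since $\varepsilon\le1/3$, condition (4.1) holds.

**Part 2: the residual is small.** Put $G:=\varepsilon^{-1/(n+1)}$, so that $G\ge G_0>K\Omega^2$. One of the $n+1$ intervals $(G^l,G^{l+1}]$, $0\le l\le n$, contains no $r_i$. Let $T\le G^n$ be its left endpoint, and define $I,J$ as in Lemma 4.2.

For $i\notin I$, (4.6) gives $g_i\le2\Omega\varepsilon T\le2\Omega/G$. If $I\ne\emptyset$, then $(I,J)$ is flat, so $w(I)\le w(J)$. By (4.2),

$$\sum_{i\in I}g_i=w(I)-\sum_{i\in I}x_is_i\le w(J)-\sum_{j\in J}x_js_j+\frac{nK\Omega}G=\sum_{j\in J}g_j+\frac{nK\Omega}G.$$

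As $J$ is disjoint from $I$, we obtain in either case

$$\sum_{i=1}^ng_i\le\frac{4n\Omega+nK\Omega}G\le5nK\Omega\,\varepsilon^{1/(n+1)}. \tag{4.7}$$

**Part 3: summation.** Let $2\varepsilon\le\varepsilon_0$. Evaluating $\Theta^{2\varepsilon}$ at $x(\varepsilon)$ gives

$$V(2\varepsilon)-V(\varepsilon)\le2\sum_iw_i\log\Big(1+\frac{\varepsilon x_i}{1+\varepsilon x_i}\Big)\le\sum_ig_i.$$

Apply this and (4.7) with $\varepsilon_l:=2^{-l}\varepsilon_0$, $l\ge1$. Since

$$\sum_{l\ge1}2^{-l/(n+1)}\le\frac{n+1}{\log2}<3n,$$

we get $V(\varepsilon_0)-V(\varepsilon_l)\le15n^2K\Omega/G_0\le\eta$ for all $l$. Thus every $x'\in X$ satisfies

$$\Theta_w(x')=\lim_{l\to\infty}\Theta^{\varepsilon_l}(x')\ge V(\varepsilon_0)-\eta\ge\Theta_w(x(\varepsilon_0))-\eta.$$

This proves boundedness from below and the first estimate. At $\varepsilon=\varepsilon_0$, (4.7) gives $\sum_ig_i\le\min\{\eta,1/\Omega\}$. In particular $g_i<w_i$, which by (4.6) means $s_i>0$ and $x_i<1/\varepsilon_0$. □

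**Theorem 4.1** *Consider a symmetric WLCP with $X\neq\emptyset$ and $w>0$.*

*(a) $\Theta_w$ is bounded below on $X$ if and only if $q$ is bounded below on $\bar X$ and*

$$w(I)\le w(J)\qquad\text{for every flat pair }(I,J). \tag{4.8}$$

*(b) All level sets of $\Theta_w$ in $X$ are compact if and only if $q$ is bounded below on $\bar X$ and all inequalities (4.8) are strict. In that case the WLCP is solvable for the weight $tw$ for every $t>0$.*

*Proof* **Part 1: necessity.** Fix $\bar x\in X$. Suppose that $q$ is unbounded below on $\bar X$. By Eaves' theorem [4], $q\to-\infty$ along some half-line $x^0+tu$ in $\bar X$. So either $u^TMu<0$, or $u^TMu=0$ and $u^T\nabla q(x^0)<0$. Both alternatives persist when $x^0$ is moved slightly towards $\bar x$, so we may assume $x^0\in X$. The barrier term is nonincreasing along this half-line, and hence $\Theta_w\to-\infty$.

Next let $(I,J)$ be flat, with half-line $x^0+tu$. For $t\ge1$, the point

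$$x(t):=x^0+tu+(\bar x-x^0)/t$$

lies in $X$. Since $q(x^0+tu)$ is constant and $\nabla q(x^0+tu)=O(t)$, the values $q(x(t))$ are bounded. As $t\to\infty$, the coordinates of $x(t)$ are of exact order $t$ on $I$, $1/t$ on $J$, and $1$ elsewhere. Therefore

$$\Theta_w(x(t))=\big(w(J)-w(I)\big)\log t+O(1).$$

This proves necessity in both (a) and (b).

**Part 2: sufficiency.** For (a), this is Lemma 4.3. For (b), note that there are finitely many flat pairs. Choose $\eta>0$ so small that every vector $w+\eta\sigma$, $\sigma\in\{-1,1\}^n$, is positive and satisfies (4.8). By (a), the $2^n$ functions

$$\Theta_{w+\eta\sigma}(x)=\Theta_w(x)-\eta\sum_i\sigma_i\log x_i$$

have a common lower bound $-C$. Hence $\Theta_w(x)\ge\eta\sum_i|\log x_i|-C$, and the level sets are compact. A minimizer of $\Theta_w$ yields a solution of the WLCP. The conditions are unchanged when $w$ is replaced by $tw$. □

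**Remark 4.1** If $M$ is positive semidefinite, a half-line on which $q$ is constant has $Mu=0$ and $f^Tu=0$. It can then be based at $\bar x$, which gives $J=\emptyset$. So (4.8) says that there is no such half-line, and the weights play no role.

If $m=0$, $f=0$ and $M$ is entrywise nonnegative, (4.8) says that $w(I)\le w(\{j:M_{ij}>0\text{ for some }i\in I\})$ whenever $M_{II}=0$. These are the familiar inequalities of matrix scaling [2].

**Corollary 4.1** *For a given $w>0$, the following are equivalent.*

*(a) $w$ has distinct subset sums.*

*(b) For all symmetric data with $X\ne\emptyset$, $\Theta_w$ attains its infimum over $X$ whenever that infimum is finite.*

*(c) For all symmetric data, $\|\Phi\|$ has bounded level sets on $\mathcal L$.*

*Proof* Under (a), no inequality in (4.8) can be an equality, so Theorem 4.1 gives (b). Corollary 3.1 gives (c). If (a) fails, Example 5.2 below violates both (b) and (c). □

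Lemma 4.2 also bounds all solutions, whether or not $\Theta_w$ is bounded below.

**Theorem 4.2** *Let $\Delta$ be the least of the numbers $w_i$ and the numbers $|w(I)-w(J)|$ over all flat pairs. If $\Delta>0$, then every solution of the symmetric WLCP satisfies*

$$\|(x,s)\|_\infty\le\big(K\Omega\max\{\Omega,\,n/\Delta\}\big)^n.$$

*Proof* Take any $G>K\Omega\max\{\Omega,n/\Delta\}$. A solution satisfies (4.1). Choose $T\le G^n$ as in Part 2 of the proof of Lemma 4.3, and suppose that some $r_i$ exceeds $T$. Then Lemma 4.2 gives $|w(I)-w(J)|<\Delta$, where either $(I,J)$ is flat or $I=\emptyset\ne J$. Both cases contradict the definition of $\Delta$. So all $r_i\le G^n$, and we let $G$ decrease to its lower limit. □

For rational data and weights, the logarithm of this bound is polynomial in the input length. Likewise, the logarithm of the bound in Lemma 4.3 is polynomial in the input length and $\log(1/\eta)$. Straszak and Vishnoi [13] proved bounds of the latter kind for convex dual entropy programs.

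## 5 Examples

**Example 5.1 (signed data).** Let $m=0$ and $q(x)=(x_1-x_2)^2+x_1x_3+x_3$, which is nonnegative on $\mathbb R^3_+$. The matrix $M$ is indefinite, has negative entries and is not $R_0$.

The nonnegative directions with $u^TMu=0$ are the multiples of $(1,1,0)$ and $(0,0,1)$. Along them, $q$ has slopes $x_3^0$ and $x_1^0+1$ respectively. So the only flat pair is $(\{1,2\},\{3\})$. By Theorem 4.1, $\Theta_w$ is bounded below exactly when $w_1+w_2\le w_3$, and the WLCP is solvable when $w_1+w_2<w_3$.

**Example 5.2 (equal subset sums).** Suppose that $w$ does not have distinct subset sums. Then there are disjoint nonempty sets $I,J$ with $w(I)=w(J)=:W$. Let $N$ be the set of remaining indices, and put

$$\alpha:=\frac1W\sum_{i\in I}w_ix_i,\qquad\beta:=\frac1W\sum_{j\in J}w_jx_j.$$

Take $m=0$ and $q(x):=W\alpha\beta+W\beta+\sum_{i\in N}w_ix_i$. By concavity of the logarithm,

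$$\Theta_w(x)\ge W\big(\alpha\beta-\log(\alpha\beta)\big)+W\beta+w(N)>W+w(N).$$

On the curve with $x_i=t$ on $I$, $x_j=1/t$ on $J$ and $x_i=1$ on $N$, we have $\Theta_w=W+w(N)+W/t$. So the infimum is finite and not attained.

On the same curve, $x_is_i=w_i$ outside $J$ and $x_js_j=w_j(1+1/t)$ on $J$. By Lemma 2.1(b), $\Phi$ stays bounded as $t\to\infty$.

**Example 5.3 (symmetry is needed).** Let $n=2$, $s_1=x_2$ and $s_2=1$. For every $w>0$ this WLCP has a unique solution, at which the Jacobian is nonsingular. Nevertheless, $\Phi$ stays bounded along $x=(t,w_1/t)$ as $t\to\infty$. So no choice of weights can replace symmetry in Corollary 3.1(c).

**Example 5.4 (a doubly exponential solution).** We use the simulation of squaring by inversion from [1]. Take variables $\alpha_k,\alpha_k'$ for $0\le k\le N$ and $\beta_k,\beta_k'$ for $0\le k<N$, all with weight $1$. Let

$$q:=\sum_k\alpha_k\alpha_k'+\sum_k\beta_k\beta_k',$$

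and impose the constraints

$$\alpha_0=1,\qquad\beta_k=\alpha_k+1,\qquad\alpha_{k+1}'=\alpha_k'-\beta_k'\qquad(0\le k<N).$$

Then $\Theta_w$ is the sum of $t-\log t$ over the $2N+1$ products $t$ that occur in $q$. It is at least $2N+1$, with equality exactly when every product equals $1$. The constraints then become $\alpha_{k+1}=\alpha_k(\alpha_k+1)$.

Hence the minimizer exists, is unique, and has $\alpha_N\ge2^{2^{N-1}}$ for $N\ge1$. Here $n=4N+2$ and all data lie in $\{0,\pm1\}$. So no singly exponential bound is possible without the hypothesis $\Delta>0$ of Theorem 4.2, although Lemma 4.3 still provides approximate solutions of singly exponential size.

## 6 Conclusions

For positive weights, we characterized boundedness of the level sets of the cubic merit function on the affine set of the linear equations. For symmetric problems with a positive feasible point, we reduced boundedness from below of the weighted centering objective, and compactness of its level sets, to boundedness from below of the quadratic part together with inequalities between subset sums of the weights.

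These results have limits. Theorem 3.2 guarantees stationary accumulation points, which need not be solutions when the Jacobian there is singular. The condition in Theorem 4.1(b) is sufficient for solvability of the WLCP but not necessary, since a solution need not minimize $\Theta_w$. When equality occurs in (4.8), the infimum may or may not be attained, as Examples 5.2 and 5.4 show. Weight vectors with zero components, which arise in Fisher markets, remain to be treated.

## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow, The art gallery problem is $\exists\mathbb R$-complete, *J. ACM*, **69** (2022), Article 4.

[2] R.A. Brualdi, The DAD theorem for arbitrary row sums, *Proc. Amer. Math. Soc.*, **45** (1974), 189–194.

[3] X.N. Chi, M.S. Gowda, J.Y. Tao, The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra, *J. Global Optim.*, **73** (2019), 153–169.

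[4] B.C. Eaves, On quadratic programming, *Management Sci.*, **17** (1971), 698–711.

[5] J.Y. Fan, The modified Levenberg-Marquardt method for nonlinear equations with cubic convergence, *Math. Comput.*, **81** (2012), 447–466.

[6] M. Frank, P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.*, **3** (1956), 95–110.

[7] M.S. Gowda, Weighted LCPs and interior point systems for copositive linear transformations on Euclidean Jordan algebras, *J. Global Optim.*, **74** (2019), 285–295.

[8] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263–265.

[9] A.W. Marshall, I. Olkin, Scaling of matrices to achieve specified row and column sums, *Numer. Math.*, **12** (1968), 83–90.

[10] F.A. Potra, Weighted complementarity problems—a new paradigm for computing equilibria, *SIAM J. Optim.*, **22** (2012), 1634–1654.

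[11] F.A. Potra, Sufficient weighted complementarity problems, *Comput. Optim. Appl.*, **64** (2016), 467–488.

[12] A.-L. Sattelberger, R. van der Veer, Maximum likelihood estimation from a tropical and a Bernstein-Sato perspective, *Int. Math. Res. Not.*, doi:10.1093/imrn/rnac016.

[13] D. Straszak, N.K. Vishnoi, Maximum entropy distributions: bit complexity and stability, arXiv:1711.02036.

[14] J.Y. Tang, J.C. Zhou, Quadratic convergence analysis of a nonmonotone Levenberg-Marquardt type method for the weighted nonlinear complementarity problem, *Comput. Optim. Appl.*, **80** (2021), 213–244.

[15] P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, *J. Optim. Theory Appl.*, **89** (1996), 17–37.

[16] *A two-step Levenberg-Marquardt type method for solving weighted linear complementarity problems*, manuscript.
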